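# Optimal Recursive Decomposition for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many nonconvex objectives split into independent parts once a few variables are fixed. Friesen and Domingos showed that if fixing $d$ variables always yields $k$ equal parts, then their algorithm RDIS searches a grid with $s$ points on each of $n$ axes in time $O(\frac nd s^{d\log_k(n/d)})$. We observe that most of this resolution is unnecessary, and we determine the optimal cost of the same worst-case accuracy for smooth objectives. If a minimizer lies in a known cube, the factor $\log_k(n/d)$ in the exponent can be replaced by about $\log_k s$, so the number of steps is linear in $n$. If it lies in a known Euclidean ball, the cost at fixed relative accuracy falls from quasi-polynomial to polynomial. Both bounds allow the decomposition to depend on the assigned values, and we prove matching lower bounds for both. Under quadratic growth, the method converges geometrically to within the simplification error of the global minimum. Finally, we show that the bound for balls fails if recursion depth is replaced by treewidth.

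## 1 Introduction

Global minimization of a smooth function takes exponentially many evaluations in the worst case [Nemirovsky and Yudin, 1983], so large problems are tractable only through their structure. A useful kind of structure is that fixing a few variables separates the rest. Discrete solvers exploit this recursively [Darwiche, 2001; Dechter and Mateescu, 2007], and Friesen and Domingos [2015] brought the approach to continuous optimization with RDIS. Their main result assumes that each assignment to $d$ chosen variables splits the function into $k$ equal parts. If $\xi$ assignments are tried per call, RDIS takes time $O(\frac nd\xi^{\log_k(n/d)})$. For grid search, $\xi=s^d$.

We know of no better bound for this class. Other guarantees for discretization rely on a fixed interaction graph, and their cost is exponential in its treewidth [Bienstock and Muñoz, 2018; Hoang et al., 2019]. Those methods are preferable when the treewidth is small. However, functions in the class above can have treewidth about $d\log_k(n/d)$, and then the exponent is that of RDIS. Exact optimization is strongly NP-hard already for box-constrained quadratics of treewidth two [Del Pia and Khajavirad, 2026].

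In this paper we improve the RDIS bound and show that the improvement is optimal. The difficulty is that running time multiplies along each branch of the recursion, while rounding error adds across all branches. A uniform grid handles this poorly. It resolves the few variables near the root as finely as the many near the leaves. It also searches every variable both widely and finely, although few variables can be far from their optimal values once the whole state is close to optimal.

For example, suppose that a protein conformation is within distance $R$ of the best one. A single angle may be off by $R$, or all $n$ angles may be off by $R/\sqrt n$. A uniform grid that covers both cases needs order $\sqrt n$ points per axis, and RDIS pays this factor for every variable on a branch. We show that an amortized constant suffices if each subproblem inherits a lower limit on its search scale from its parent.

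We first define the structure we use and then present our algorithm, RDMS (Recursive Decomposition at Multiple Scales). Our analysis gives upper bounds, lower bounds and a convergence guarantee. All results are theoretical.

## 2 Recursive Decomposition at Multiple Scales

This section fixes notation, defines recursive decompositions, and gives pseudocode for RDMS.

The objective $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient in the Euclidean norm, and its minimum value is $f^*$. We are given a region $K$ that contains a global minimizer $x^*$. The region has center $x^0$ and circumradius $R$. It is either a ball or an axis-parallel cube of side $w=2R/\sqrt n$. For a *resolution* $s\ge1$, the goal is to find $x\in\mathbb R^n$ with

$$f(x)\le f^*+\eta,\qquad \eta=\frac{LR^2}{2s^2}.\tag{1}$$

Since $\nabla f(x^*)=0$, any point within $R/s$ of $x^*$ satisfies (1). For a cube and integer $s$, the value $\eta$ is exactly the worst-case error of RDIS on the grid of $s$ cell midpoints per axis. This error is attained by $\frac L2\|x-x^*\|^2$ with $x^*$ at the corner of a cell.

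### 2.1 Local structure

**Definition 1.**

**(a)** A *recursive decomposition* of a function $g(x_V)$ specifies a nonempty *cutset* $C\subseteq V$. If $C=V$, then $g$ is a *leaf*. Otherwise, for each value $\rho$ of $x_C$, it specifies a *split*

$$g(\rho,x_{V\setminus C})=\sum_j g_j(x_{U_j}),$$

where the nonempty sets $U_j$ partition $V\setminus C$ and each $g_j$ has its own recursive decomposition. All of these may depend on $\rho$.

**(b)** A *branch* is a chain of sub-functions from the root to a leaf. The *height* $H$ is the largest number of splits on a branch. The *depth* $D$ is the largest total size of the cutsets on a branch. We write $d$ for the smallest cutset size.

**(c)** The decomposition is *balanced* if every cutset has size $d$ and every split has $k\ge2$ parts of equal size. In that case

$$n=d(1+k+\dots+k^H),\qquad k^H\le n/d<2k^H,\qquad D=d(H+1).$$

Part (c) is the hypothesis of Friesen and Domingos. As in their analysis, the decomposition is supplied by subroutines, and splits are needed only at the values that the algorithm tries.

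To allow approximate structure, we assume a decomposition of a possibly discontinuous function $\hat f$ with $|f-\hat f|\le\Delta$ everywhere. Exact structure is the case $\Delta=0$.

A *step* assigns one value to one cutset. It returns the split or, at a leaf, the function value. On a balanced decomposition, RDIS with $s$ points per axis takes $\Theta(k^Hs^D)$ steps. Its published bound omits one factor $s^d$ because it charges unit cost for a whole call at a leaf. We count those steps for every method.

### 2.2 The RDMS Algorithm

Algorithm 1 keeps the recursion of RDIS and changes how values are selected. Each candidate value $\rho$ comes with a *scale* $r$, which determines a *floor* $b$ for the scales used by each child. The top-level call is $\mathrm{RDMS}(\hat f,\{1,\dots,n\},R)$.

**Algorithm 1.** Recursive Decomposition at Multiple Scales.

```
function RDMS(g, V, b)
    C ← cutset of g;   v_best ← ∞
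    for each (ρ, r) in VALUES(g, b) do
        if C = V then
            (v, x) ← (g(ρ), ρ)
        else
            {(g_j, U_j)} ← split of g at ρ
            for each j do
                (v_j, x_j) ← RDMS(g_j, U_j, r·sqrt(|U_j| / (8|V|)))
            (v, x) ← (Σ_j v_j,  ρ ∪ x_1 ∪ x_2 ∪ ...)
        if v < v_best then (v_best, x_best) ← (v, x)
    return (v_best, x_best)
```

There is one version of VALUES for each kind of region.

The *cube rule* applies to balanced decompositions and ignores scales (take $r=R$). Let $m=\min\{H+1,\lceil\log_k(2s^2)\rceil\}$. At height $i$ above the leaves, the rule lists the grid with $s_i$ cell midpoints per axis, where

$$s_i=\Big\lceil s\sqrt{2m/k^i}\,\Big\rceil\ \text{ for } i<m,\qquad s_i=1\ \text{ for } i\ge m.$$

The *ball rule* applies to every decomposition. Let

$$Y_c=\{y\in(4s\sqrt c)^{-1}\mathbb Z^c:\ \|y\|\le1\}.$$

The rule lists $(x^0_C+ry,\ r)$ for every $y\in Y_{|C|}$ and every $r\in\{R,R/2,R/4,\dots\}$ with $r\ge b$. Scales can thus rise freely along a branch but can fall only gradually.

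## 3 Analysis

We now compare RDMS with RDIS and with all other algorithms. Proofs are in Appendix A. Define

$$\phi_m(s)=\prod_{i=0}^{m-1}s\sqrt{m/k^i},\qquad \Phi(s)=\max_{1\le m\le H+1}\phi_m(s).$$

**Proposition 1.** *If $K$ is a cube and the decomposition is balanced, then RDMS returns $x$ with $f(x)\le f^*+\eta+2\Delta$ in at most $2k^H\Phi(3s)^d$ steps. For $s\ge3$, this is at most*

$$\frac nd\,s^{\,d\,(\log_k s+O(\log\log s))},$$

*where the implied constant is absolute.*

The exponent no longer involves $n$. For fixed $d$, $k$ and $s$, RDIS takes $\Theta(n^{1+d\log_ks})$ steps and RDMS takes $O(n)$. The gain persists at high resolution. Constant absolute error on the unit cube with $L=1$ requires $s=\Theta(\sqrt n)$, and there the cost falls from $n^{(1/2+o(1))d\log_kn}$ to $n^{(1/4+o(1))d\log_kn}$.

**Proposition 2.** *If $K$ is a ball, then for any recursive decomposition RDMS returns $x$ with $f(x)\le f^*+\eta+2\Delta$. For every $\gamma\in(0,1]$, it takes at most*

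$$(n/d)^{1+\gamma}\,(11/\gamma)^H\,(19s)^D$$

*steps. In particular, it takes at most $n^2(209s)^D$ steps in general, and at most $4(22k\log_2k)^H(19s)^D$ steps in the balanced case.*

For a ball, RDIS needs $\Theta(s\sqrt n)$ grid points per axis (Appendix A.1). On balanced decompositions with fixed $d$, $k$ and $s\ge2$, it therefore takes $n^{\Theta(\log n)}$ steps, while RDMS takes polynomially many.

The next result applies to every algorithm, even one that receives gradients with its leaf evaluations. Randomized algorithms must succeed with probability at least $2/3$ on each input.

**Proposition 3.** *Let $d\ge1$, $k\ge2$, $H\ge0$ and $s\ge300$. An algorithm that achieves (1) for every balanced decomposition with these parameters and $\Delta=0$ needs at least the following number of leaf evaluations in the worst case.*

| Region | Deterministic | Randomized |
|---|---|---|
| Cube | $\frac14k^H\,\Phi(s/10)^d$ | $\frac1{100}k^{H+1}\,\Phi\big(s/(10k^{1/d})\big)^d$ |
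| Ball | $\frac14\big(\frac18k\log_2k\big)^H(s/30)^D$ | $\frac1{100}k^H(s/30)^D$ |

*The deterministic bound for the ball also assumes $s^2\ge256\ln\log_2k$.*

In this range, Propositions 1–3 determine the deterministic complexity up to absolute constant factors in $s$:

| Region | RDIS with grid search | Optimal, attained by RDMS |
|---|---|---|
| Cube | $k^Hs^D$ | $k^H\,\Phi(\Theta(s))^d$ |
| Ball | $k^H\,\Theta(s\sqrt n)^D$ | $(k\log_2k)^H\,\Theta(s)^D$ |

For fixed $k$, the last column is also the randomized complexity. In particular, gradient descent with random restarts cannot improve on it in the worst case. The lower bounds use black-box terms of up to $D$ variables, so they leave room for faster methods on terms of a special algebraic form.

In discrete problems, caching reduces the exponent from the recursion depth to the treewidth of the interaction graph, which joins variables that share a term. Proposition 2 cannot be strengthened in this way.

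**Proposition 4.** *Let $K$ be a ball and $s=8$. For infinitely many $n$, there is a fixed family of at most $n$ variable sets $S_\ell$, with interaction graph of treewidth at most $2\log_2n$, such that every randomized algorithm achieving (1) for sums $f=\sum_\ell f_\ell(x_{S_\ell})$ needs $n^{\omega(1)}$ term evaluations.*

At fixed resolution, logarithmic depth therefore guarantees polynomial cost, and logarithmic treewidth does not.

Regarding convergence, Friesen and Domingos left open the case of nonzero simplification error, even for convex functions. We do not settle that question for their descent-based procedure. For RDMS, a standard restart schedule (cf. Roulet and d'Aspremont [2017]) gives convergence under quadratic growth.

**Proposition 5.** *Let $X^*$ be the set of global minimizers. Suppose that $\operatorname{dist}(x^0,X^*)\le R$ and that $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ for all $x$, where $0<\mu\le L$. Let $x^{t+1}$ be the output of RDMS on the ball with center $x^t$ and radius $2^{-t}R$, using $s=\sqrt{8L/\mu}$ and the same $\hat f$ in every round. Then the sequence $x^t$ converges, and for all $t\ge1$,*

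$$f(x^t)-f^*\le\max\{\tfrac\mu2R^2\,4^{-t},\ 4\Delta\}.$$

In the balanced case each round takes $n^{O(d\log(2L/\mu))}$ steps. The growth condition permits exponentially many local minima, as in $\sum_i(x_i^2+10\sin^2x_i)$.

RDMS draws on several earlier ideas. Neglecting small separators to obtain an approximation goes back to Lipton and Tarjan [1980], and Jung and Shah [2007] use it for inference. The cube rule combines it with unequal allocation of precision, as in transform coding [Huang and Schultheiss, 1963]. The slowly falling scales of the ball rule resemble adaptive quantization [Jayant, 1973] and frequency envelopes [Tao, 2001]. Kozlov and Koller [1997] use nonuniform discretization in graphical models. Chen et al. [2019] escape local minima by inspecting a ball, either in full at exponential cost or block by block with a weaker guarantee. Our lower bounds extend the hidden-bump argument of Nemirovsky and Yudin [1983] to many overlapping bumps that share one smoothness budget.

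## 4 RDMS Subroutines

**Variable Selection.** Any fixed rule for choosing cutsets can be used, including the hypergraph partitioning of RDIS. Proposition 2 does not require the parts to have similar sizes.

**Value Selection.** The set $Y_c$ can be listed by backtracking in $O(c)$ arithmetic operations per point, since every prefix of norm at most one extends by zeros. The search is depth-first and stores no tables.

**Simplification and Decomposition.** RDIS replaces a term by a constant when it is within $\epsilon$ of that constant for all values of the unassigned variables. For each complete assignment, a term is replaced at most once. A sum of $M$ terms therefore has $\Delta\le M\epsilon$, with the constants absorbed into the sub-functions.

**Execution Time.** Suppose that a step on $V$ takes time $O(|V|)$, as in the analysis of RDIS. In the balanced case, a split at height $i$ has at least $k^i>|V|/(2d)$ leaf evaluations beneath it, and each evaluation lies beneath $H$ splits. The total time is thus $O(D)$ times the number of steps.

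## 5 Conclusion

This paper determined the worst-case cost of minimizing a smooth function with a balanced recursive decomposition. At fixed cutset size and resolution, varying the grid across the recursion reduces the number of steps of RDIS from polynomial to linear on cubes, and from quasi-polynomial to polynomial on balls.

Open directions include the randomized complexity for large $k$, the exact dependence on treewidth, the effect of higher-order smoothness, and an experimental evaluation.

## Appendix A: Analysis Details

### A.1 Complexity

Call a point *reachable* if it is obtained by choosing one listed pair $(\rho,r)$ at the root, one in each resulting child call, and so on. Each variable belongs to exactly one of the cutsets met in this process.

Given the parent's pair, the children make their choices independently and their values add. By induction, RDMS returns a minimizer $\hat x$ of $\hat f$ over the reachable points. Hence, if some reachable point is within $R/s$ of $x^*$, then

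$$\hat f(\hat x)\le f^*+\eta+\Delta\qquad\text{and}\qquad f(\hat x)\le f^*+\eta+2\Delta.\tag{2}$$

Both proofs below construct such a point from the root downward. This is why the splits may depend on the chosen values.

**Proof of Proposition 1.**

*Accuracy.* In each call, choose the grid value nearest to $x^*_C$. A variable assigned at height $i$ has squared error at most $w^2/(4s_i^2)=R^2/(ns_i^2)$. There are $dk^{H-i}\le nk^{-i}$ such variables, so each height $i<m$ contributes at most

$$\frac{R^2k^{-i}}{s_i^2}\le\frac{R^2}{2ms^2}.$$

Heights $i\ge m$ exist only if $m\le H$, and then $k^m\ge2s^2$. Together they hold at most $nk^{-m}$ variables and contribute at most $R^2/(2s^2)$. The total squared error is at most $R^2/s^2$, so (2) holds.

*Steps.* For $i<m$ we have $k^i<2s^2$. Thus $s\sqrt{2m/k^i}>1$, and $s_i\le3s\sqrt{m/k^i}$. The number of steps at height $i$ is

$$k^{H-i}\prod_{j=i}^Hs_j^d\le k^{H-i}\phi_m(3s)^d.$$

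Summing over $i$ gives at most $2k^H\Phi(3s)^d$.

*Size of $\Phi$.* Let $s\ge3$, and now let $m$ maximize $\phi_m(s)=(s\sqrt m\,k^{-(m-1)/4})^m$. Since $\phi_m(s)\ge\phi_1(s)\ge1$, we have $2^{(m-1)/4}\le s\sqrt m$. Hence $m=O(\log s)$ and $m^{m/2}\le s^{O(\log\log s)}$. With $\sigma=\log_ks$,

$$m\sigma-\frac{m(m-1)}4\le\sigma+(m-1)\sigma-\frac{(m-1)^2}4\le\sigma+\sigma^2.$$

So $\Phi(s)\le m^{m/2}s^{1+\log_ks}\le s^{\log_ks+O(\log\log s)}$. Replacing $s$ by $3s$ changes only the implied constant. ∎

**Proof of Proposition 2.**

*The net.* Rounding each coordinate toward zero maps any point of the unit ball of $\mathbb R^c$ to a point of $Y_c$ within distance $1/(4s)$. The cubes of side $1/(4s\sqrt c)$ centered on $Y_c$ have disjoint interiors and lie in the ball of radius $1+1/(8s)$. The unit ball has volume at most $(2\pi e/c)^{c/2}$, so

$$|Y_c|\le\big(\sqrt{2\pi e}\,(4s+\tfrac12)\big)^c\le(19s)^c.$$

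*Accuracy.* Let $z=x^*-x^0$. In a call with cutset $C$ and floor $b$, choose the smallest scale $r\ge\max\{b,\|z_C\|\}$. It exists because this maximum lies in $(0,R]$. By minimality,

$$r^2\le4b^2+4\|z_C\|^2.$$

Choose $y\in Y_{|C|}$ with $\|ry-z_C\|\le r/(4s)$, and continue in the children. Their floors satisfy

$$\sum_j4b_j^2=\sum_j\frac{r^2|U_j|}{2|V|}\le\frac{r^2}2.$$

Let $\Sigma$ be the sum of $r^2$ over all these calls. The root has $r=R$ and the cutsets are disjoint, so

$$\Sigma\le R^2+4\|z\|^2+\Sigma/2.$$

Hence $\Sigma\le10R^2$. The total squared error is at most $\Sigma/(16s^2)\le R^2/s^2$, so (2) holds.

*Steps.* Put

$$\psi(V,r)=\Big(\frac{|V|R^2}{dr^2}\Big)^\gamma\ge1,\qquad c_\gamma=\frac{8^\gamma}{1-4^{-\gamma}}\le\frac{11}\gamma.$$

The last inequality uses $1-4^{-\gamma}\ge3\gamma/4$, which follows from concavity. For a child with floor $b_j$, summing a geometric series over its scales gives

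$$\sum_{r'\ge b_j}\psi(U_j,r')\le\frac{\psi(U_j,b_j)}{1-4^{-\gamma}}=c_\gamma\,\psi(V,r).\tag{3}$$

Consider a call on a sub-function of height at most $H'$ and depth at most $D'$. We claim that the number of steps it spends on one scale $r$, including its recursive calls, is at most

$$(19s)^{D'}c_\gamma^{H'}\,\frac{|V|}d\,\psi(V,r).$$

At a leaf this follows from the bound on $|Y_c|$. Otherwise, induction and (3) bound the number by

$$(19s)^{|C|}\Big(1+(19s)^{D'-|C|}\,c_\gamma^{H'}\,\frac{|V|-|C|}d\,\psi(V,r)\Big).$$

This proves the claim because $|C|\ge d$. The root has the single scale $R$, which gives the first bound.

Taking $\gamma=1$ and using $H\le D$ gives the second bound. For the third, take $\gamma=1/\log_2k$, so that $(n/d)^{1+\gamma}\le4(2k)^H$. ∎

*The uniform grid on a ball.* Let $x^0=0$ and $s\ge2$, and suppose that one evenly spaced grid is used on every axis. Consider $f=\frac L2\|x-z\|^2$. Achieving (1) for $z=\pm Re_1$ forces the grid to span an interval of length at least $R$. Achieving it for all $z=(t,\dots,t)$ with $|t|\le R/\sqrt n$ forces a spacing of at most $2R/(s\sqrt n)$. So at least $s\sqrt n/2$ points per axis are needed. Conversely, $\lceil s\sqrt n\rceil$ cell midpoints on $[-R,R]$ suffice.

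### A.2 Lower Bounds

Take $x^0=0$. Every hard instance is a sum of $N$ terms on fixed, known variable sets $S_\ell$. A *query* $(\ell,x)$ returns $f_\ell(x)$ and $\nabla f_\ell(x)$.

An instance is specified by a point $z\in K$ and weights $\lambda_\ell\ge0$ that sum to one. The *load* of variable $u$ is $\Lambda_u=\sum_{\ell:\,u\in S_\ell}\lambda_\ell$. If $\lambda_\ell=0$, set $f_\ell=0$. Otherwise set

$$q_\ell(x)=\frac{s^2}{8R^2}\sum_{u\in S_\ell}\frac{(x_u-z_u)^2}{\Lambda_u},\qquad f_\ell(x)=-2\eta\,\lambda_\ell\,\big(1-q_\ell(x)\big)_+^2 .$$

We say that $x$ *hits* $\ell$ if $f_\ell(x)\ne0$. A query that does not hit returns zero value and zero gradient.

**Lemma 1.** *The sum of any subset of these terms has an $L$-Lipschitz gradient and is minimized at $z$. Its minimum is $-2\eta$ times the total weight of the subset.*

*Proof.* Each term attains its minimum $-2\eta\lambda_\ell$ at $z$. The function $(1-\|y\|^2)_+^2$ has a continuous gradient that vanishes outside the unit ball. Inside the ball, its Hessian $8yy^\top-4(1-\|y\|^2)I$ has norm at most 8. Its gradient is therefore 8-Lipschitz.

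Write $q_\ell(x)=\|A_\ell(x-z)\|^2$ with $A_\ell$ diagonal. By the definition of the loads,

$$\sum_\ell\lambda_\ell\|A_\ell y\|^2\le\frac{s^2}{8R^2}\|y\|^2.$$

For any partial sum $F$, the Cauchy–Schwarz inequality now gives

$$|\langle\nabla F(x+y)-\nabla F(x),y'\rangle|\le16\eta\sum_\ell\lambda_\ell\|A_\ell y\|\|A_\ell y'\|\le L\|y\|\|y'\|.\qquad∎$$

**Lemma 2.** *Let $(\lambda,z)$ be random and let $P\le1/10$. Suppose that for all fixed $\ell$ and $x$,*

$$\mathbb E\big[\lambda_\ell\,\mathbf 1\{x\text{ hits }\ell\}\big]\le P/N.\tag{4}$$

*(a) A deterministic algorithm achieving (1) needs at least $N/(4P)$ queries.*

*(b) Suppose also that each fixed query hits with probability at most $p$, and that the pairs $(\lambda_\ell,f_\ell)$ fall into $T$ fixed, mutually independent groups, each of weight $1/T$. Then a randomized algorithm needs at least $T/(100p)$ queries.*

*Proof.* (a) Suppose the algorithm makes $Q<N/(4P)$ queries when all terms are zero. Treat its output as one further query to every term. By (4), the expected weight of the terms hit is at most $(Q+N)P/N<1/2$. Fix an outcome in which this weight is below $1/2$, and replace the terms that are hit by zero.

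By Lemma 1, the resulting function is a valid input with minimum below $-\eta$. The algorithm receives the same answers as before and returns a point of value zero. This violates (1).

(b) Suppose the algorithm makes at most $Q<T/(100p)$ queries, and let $a=1/(10p)$. For a group $\mathcal G$, define the *blank run* to use the same random bits and the same other groups, with the terms of $\mathcal G$ replaced by zero. This run is independent of $\mathcal G$. By (4), its output hits expected weight at most $|\mathcal G|P/N$ in $\mathcal G$.

The real run can differ from the blank run only in two cases:

- One of the first $\lfloor a\rfloor$ queries of the blank run to $\mathcal G$ hits. This has probability at most $1/10$.
- The real run makes more than $a$ queries to $\mathcal G$. In any run, this holds for at most $Q/a$ groups.

Summing over groups, the real output hits expected weight at most $P+1/10+Q/(aT)\le3/10$. To satisfy (1), it must hit weight at least $1/2$. By Markov's inequality, this has probability at most $3/5<2/3$. ∎

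**Proof of Proposition 3.** Place $d$ variables at each node of a complete $k$-ary tree of height $H$. Use one term for each of the $N=k^H$ leaves, involving only variables on the path to that leaf. The tree gives a balanced decomposition whose splits reveal no information. Each leaf evaluation is one query.

*Step 1: the cube.* Fix $m\in\{1,\dots,H+1\}$. Let $S_\ell$ consist of the $dm$ variables at heights $0,\dots,m-1$ on the path to $\ell$. Take $\lambda_\ell=1/N$, and let $z$ be uniform in $K$. A variable at height $i<m$ has load $k^{i-H}$.

Markov's inequality gives $\Pr[q_\ell(x)<1]\le e^{dm}\,\mathbb E\,e^{-dm\,q_\ell(x)}$. Bound the expectation in each coordinate by a Gaussian integral, and use $R^2=nw^2/4\le dk^Hw^2/2$:

$$\Pr[x\text{ hits }\ell]\le\prod_{u\in S_\ell}\frac ew\sqrt{\frac{8\pi R^2\Lambda_u}{dms^2}}\le\prod_{i=0}^{m-1}\Big(\frac{2e\sqrt\pi}s\sqrt{\frac{k^i}m}\Big)^d\le\phi_m(s/10)^{-d}.$$

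So we may take $P=p=\phi_m(s/10)^{-d}$.

For the deterministic bound, choose $m$ to maximize $\phi_m(s/10)$. Then $P\le(10/s)^d\le1/10$, and Lemma 2(a) applies.

For the randomized bound, group the leaves by their ancestor at height $m-1$. These $T=k^{H+1-m}$ groups use disjoint coordinates of $z$, so they are independent. Let $s'=s/(10k^{1/d})$, and choose $m$ to maximize $\phi_m(s')$. Then

$$1/P=k^m\Phi(s')^d\ge k(s')^d=(s/10)^d\ge10.$$

Lemma 2(b) gives the bound $k^{H+1}\Phi(s')^d/100$.

*Step 2: the distribution for the ball.* Let $S_\ell$ consist of all $D$ variables on the path to $\ell$. Fix an integer $J\ge1$ with $4^{J-1}\le k$, and give the root weight one. Each internal node independently draws a uniform exponent $j\in\{0,\dots,J-1\}$. It then divides its weight equally among a uniformly random set of $4^j$ of its children.

This defines $\lambda$, and the load of a variable is the weight of its node. Set

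$$z_u=\theta_uR\sqrt{\Lambda_u/D},$$

where the $\theta_u$ are uniform on $[1/2,1]$ and independent of each other and of the weights. Since $\sum_u\Lambda_u=D$, we have $z\in K$.

Fix $\ell$ and $x$. Given the exponents $j_0,\dots,j_{H-1}$ on its path, $\ell$ has positive weight with probability $\prod_t(4^{j_t}/k)$, and that weight is then $\prod_t4^{-j_t}$. Therefore

$$\mathbb E\big[\lambda_\ell\,\mathbf 1\{x\text{ hits }\ell\}\big]=N^{-1}\Pr{}'[q_\ell(x)<1].$$

Under $\Pr'$, the exponents are independent and uniform, and the node $t$ edges below the root on this path has weight $4^{-(j_0+\dots+j_{t-1})}$.

Put $y_u=x_u\sqrt{D/\Lambda_u}/R$, so that $Dq_\ell(x)=\frac{s^2}8\sum_{u\in S_\ell}(y_u-\theta_u)^2$. Markov's inequality gives

$$\Pr{}'[q_\ell(x)<1]\le e^D\,\mathbb E'\prod_{u\in S_\ell}G(y_u),\qquad G(y)=\mathbb E_\theta\,e^{-s^2(y-\theta)^2/8}.\tag{5}$$

For every $y$, we have $G(y)\le2\sqrt{8\pi}/s\le11/s$. For $y\notin(1/4,2)$, we also have $G(y)\le e^{-s^2/128}$.

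*Step 3: the randomized bound for the ball.* Take $J=1$. Since $11e<30$, (5) gives (4) with $P=(30/s)^D\le1/10$. Exactly one leaf has positive weight, and that weight is one, so we may take $p=P/N$. Lemma 2(b) with $T=1$ gives the bound.

*Step 4: the deterministic bound for the ball.* Take $J=1+\lfloor\log_4k\rfloor$, so that $\frac12\log_2k\le J\le\log_2k$. The assumption on $s$ gives $e^{-s^2/256}\le1/J$. Also $e^{-s^2/256}\le11/s$ for every $s>0$. For any $y$, at most three of the numbers $2^jy$ lie in $(1/4,2)$. Hence

$$\frac1J\sum_{j=0}^{J-1}G(2^jy)\le\frac3J\cdot\frac{11}s+e^{-s^2/128}\le\frac4J\cdot\frac{11}s.\tag{6}$$

In (5), keep one variable from each non-root node and bound every other factor by $11/s$. Average over $j_{H-1},j_{H-2},\dots,j_0$ in this order. At each stage only one remaining factor depends on the exponent being averaged, so (6) applies. This gives (4) with

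$$P=(30/s)^D(4/J)^H.$$

Since $s\ge300$ and $D\ge H+1$, we have $P\le1/10$. Lemma 2(a) and $J\ge\frac12\log_2k$ give the bound. ∎

**Proof of Proposition 4.**

*Step 1: the structure.* Let $J\ge17$ be an integer, and put $\nu=J9^J$, $t=2^\nu$ and $B=t\nu$. Take a complete tree of height $t$ in which the children of each internal node are indexed by $\{0,1\}^\nu$. Each internal node $v$ owns one variable $(v,y)$ for every $y\in\{0,1\}^\nu$.

Whenever the path to leaf $\ell$ passes from $v$ to its child $y$, include in $S_\ell$ the $\nu$ variables $(v,y\oplus e_i)$, for $i=1,\dots,\nu$. Then $|S_\ell|=B$, $N=2^B$ and $N\le n\le2N$.

Let the bag of a node contain its own variables and those collected along the path to it. Each $S_\ell$ is contained in a bag. A variable $(v,y')$ occurs at $v$ and throughout the subtrees of some children of $v$, which is a connected set of nodes. This is a tree decomposition with bags of size at most $2^\nu+B\le2\log_2n$.

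*Step 2: the distribution.* Independently at each internal node, do the following.

1. Draw a uniform labeling $\alpha:\{1,\dots,\nu\}\to\{1,\dots,J\}$ among those that use each label $9^J$ times.
2. Divide the indices with label $j$, in increasing order, into classes of size $9^j$. The total number $c$ of classes does not depend on $\alpha$.
3. Draw an independent uniform bit for each class. Call child $y$ *open* if its parity on every class equals that class's bit.

Exactly $2^{\nu-c}$ children are open. Each fixed child is open with probability $2^{-c}$, whatever the labeling.

Call a leaf *active* if its path uses only open children, and let $\lambda$ be uniform on the active leaves. Set $z_u=R\sqrt{\Lambda_u/B}$. Since $\sum_u\Lambda_u=B$, we have $\|z\|=R$.

*Step 3: the loads encode the labels.* Condition on a fixed leaf $\ell$ being active. The labelings on its path remain independent and uniform.

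Suppose the path passes from $v$ to its child $y$, where $v$ is $h$ edges below the root. The variable $u=(v,y\oplus e_i)$ is used exactly by the leaves below the children $y\oplus e_i\oplus e_{i'}$, for $i'=1,\dots,\nu$. Such a child is open if and only if $i'$ is in the class of $i$. Hence

$$\Lambda_u=9^{\alpha(i)}\,2^{-(\nu-c)(h+1)}.$$

Thus $z_u$ is $3^{\alpha(i)}$ times a fixed positive number. For a given $x_u$, at most one value of $\alpha(i)$ satisfies $|x_u/z_u-1|<1/2$.

*Step 4: counting.* With $s=8$,

$$q_\ell(x)=\frac8B\sum_{u\in S_\ell}(x_u/z_u-1)^2.$$

A hit therefore requires $|x_u/z_u-1|<1/2$ for more than half of the $B$ variables. For fixed $x$, at most $2^BJ^{B/2}$ label sequences permit this.

The number of labelings at one node is the largest of at most $(\nu+1)^J\le2^\nu$ multinomial coefficients that sum to $J^\nu$. It is therefore at least $(J/2)^\nu$, and

$$\Pr[x\text{ hits }\ell\mid\ell\text{ active}]\le2^BJ^{B/2}(2/J)^B=(16/J)^{B/2}=:P\le1/10.$$

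The weight $\lambda_\ell$ takes a fixed value when $\ell$ is active, and its mean is $1/N$. So (4) holds. Lemma 2(b), with $T=1$ and $p=P$, shows that the number of queries is at least

$$\frac1{100}\Big(\frac J{16}\Big)^{B/2}\ge\frac1{100}\Big(\frac n2\Big)^{\frac12\log_2(J/16)}.$$

The exponent tends to infinity with $J$. ∎

### A.3 Convergence

**Proof of Proposition 5.** Let $R_t=2^{-t}R$. If $\operatorname{dist}(x^t,X^*)\le R_t$, then (2) with $s^2=8L/\mu$ gives

$$\hat f(x^{t+1})\le f^*+\mu R_t^2/16+\Delta.\tag{7}$$

Let $t_0$ be the first $t\ge0$ with $\mu R_t^2<32\Delta$, or $\infty$ if there is none. For $t<t_0$, (7) implies

$$f(x^{t+1})-f^*\le\mu R_t^2/8=\tfrac\mu2R_{t+1}^2.$$

Quadratic growth then gives $\operatorname{dist}(x^{t+1},X^*)\le R_{t+1}$. By induction, the stated bound holds for $1\le t\le t_0$, and (7) holds for all $t\le t_0$.

If $t_0$ is finite, (7) gives $\hat f(x^{t_0+1})\le f^*+3\Delta$. The center of each ball is reachable because $0\in Y_c$, so $\hat f(x^t)$ never increases. Hence $f(x^t)\le f^*+4\Delta$ for all $t>t_0$.

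Finally, each coordinate moves by at most $R_t$ in round $t$. The radii are summable, so the sequence converges. ∎
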